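# The Price of Limited Communication in Optimal Steady-State Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close to optimal the steady state of a stable LTI plant can be held by $n$ agents with limited communication. Each agent has one input, one output subject to an unknown constant disturbance, and a local cost; there are no further constraints. Agent $i$ may use $d_i$ scalar channels, with $d_i$ at least an absolute constant. For quadratic costs, we show that the best ratio of achieved to optimal cost which can be guaranteed for all plants is at most $1+O(n^2/\sum_i d_i^2)$, and at least of order $n^2/(\log n\sum_i d_i^2)$. The upper bound is attained by linear low-gain controllers on a network chosen independently of the plant. The lower bound holds for all networks and all time-invariant, continuously differentiable controllers with a unique, exponentially stable equilibrium. If one coordinator has $k$ channels, $\sqrt{n\log n}\le k\le n$, and the other budgets equal the constant above, the bounds match at order $n^2/k^2$. With equal budgets, exact optimality for all plants requires, and is achieved with, $(2+o(1))\sqrt n$ channels per agent.

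## I. Introduction

Optimal steady-state (OSS) control, also called feedback optimization, uses measurements to steer a plant to a minimum-cost equilibrium despite unmeasured disturbances [1]–[3]. In the framework of Lawrence, Simpson-Porco and Mallada [2], an *optimality model* produces an error signal and a stabilizer drives that signal to zero. Simpson-Porco [1] made the framework constructive for stable plants by means of low-gain stabilizers.

A main attraction of the framework is freedom of architecture. In the frequency control example of [1], different choices of model and gains yield a broadcast scheme and a peer-to-peer scheme for the same problem. That plant has a DC gain of rank one, however, and a general plant offers no such structure. The designer then needs to know how much optimality a given amount of communication can buy, and whether it is better spent on a coordinator or spread among peers. Distributed and approximate OSS control are both listed as open directions in [2].

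The existing results that we know of concern particular schemes or particular plants. Distributed feedback optimizers are analyzed in [4], [5]. Wang et al. [6] bound the sub-optimality of a communication-free gradient controller under a diagonal dominance condition. Bolognani et al. [7] show that a class of purely local controllers can fail in voltage regulation. We are not aware of a bound that ranges over all architectures with a given communication budget. We measure communication by the number of real signals, as in [8], [9], and performance by a competitive ratio, as Langbort and Delvenne [10] do for limited model information.

*Contributions:* We consider $n$ agents, each with one input, one disturbed output and a local cost, and no engineering constraints. Agent $i$ may use $d_i\ge d_0$ scalar channels, where $d_0$ is an absolute constant. The *loss* of a controller is the worst ratio, over disturbances, of its steady-state cost to the optimal cost. Let $\rho^\star$ be the least loss that can be guaranteed for all stable plants when the costs are quadratic. Our main result is that, for absolute constants $c,c'>0$,

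$$
c\,\frac{n^2}{\Delta\log n}\;\le\;\rho^\star\;\le\;1+c'\,\frac{n^2}{\Delta},\qquad \Delta:=\sum_{i=1}^n d_i^2. \tag{1}
$$

Up to a logarithm, then, the value of a set of budgets is the sum of their squares, however they are distributed. With equal budgets $d$ the loss is about $n/d^2$.

1. The upper bound (Theorem IV.2) uses linear controllers and a single network for all plants. It extends to smooth strongly convex costs at the price of their condition number.
2. The lower bound (Theorem V.3) holds for most plants drawn from a natural distribution, even if the network is tailored to the plant and the controller is nonlinear.
3. For one coordinator with $k$ channels, $\sqrt{n\log n}\le k\le n$, and budgets $d_0$ elsewhere, the logarithm disappears and $\rho^\star$ is of order $n^2/k^2$ (Corollary VI.1).
4. With equal budgets, the threshold for exact optimality on all plants is $(2+o(1))\sqrt n$ channels per agent (Theorem V.4).

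The lower bounds concern time-invariant $C^1$ controllers with a unique, exponentially stable equilibrium. They do not cover schemes that share one channel among many signals over time, such as [11].

Our construction is a form of self-optimizing control [12], in which selected variables are held at set-points. Holding $n$ individual variables chosen by maximal volume gives a loss of at most $1+n^2$. A conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [13], reported as open in [14], would improve this to $2n$. We neither prove nor use that conjecture. We obtain a loss of order $n$ with bounded budgets by letting $O(\sqrt n)$ of the variables be coupled.

## II. Problem Formulation

Consider the plant

$$
\dot x=Ax+Bu+B_ww,\qquad z=Cx+Du+D_ww, \tag{2}
$$

with $u,z\in\mathbb R^n$, $n\ge2$, and a constant unmeasured disturbance $w$. Its DC gains are $G=D-CA^{-1}B$ and $G_w=D_w-CA^{-1}B_w$. Agent $i$ sets $u_i$ and measures $z_i$. Write $v=(u,z)\in\mathbb R^{2n}$. The desired steady state $v^\star(w)$ solves

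$$
\text{minimize}\quad \phi(v):=\sum_{i=1}^n f_i(u_i)+g_i(z_i)\qquad\text{subject to}\quad z=Gu+G_ww. \tag{3}
$$

**Assumption II.1 (Problem Data).** The matrix $A$ is Hurwitz and $G_w$ has full row rank. Each $f_i$ and $g_i$ is $C^2$, has second derivative in $[\mu,L]$ with $\mu>0$, and attains its minimum value $0$ at the origin.

The rank condition says that every output can be disturbed. We set $\kappa=L/\mu$. By *quadratic costs* we mean $\phi(v)=\frac12\|v\|^2$; other positive weights reduce to this case by rescaling the variables. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$.

A *network* is a finite directed multigraph on the agents. Each edge is a *channel* carrying one real signal, and $\xi$ is the vector of all these signals. Agent $i$ has $o_i$ outgoing and $\iota_i$ incoming channels; a loop counts as both. The network *respects the budgets* $d_1,\dots,d_n\ge1$ if $o_i+\iota_i\le d_i$ for all $i$. A controller on the network has the form

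$$
\dot\eta_i=a_i(\eta_i,z_i,\xi_i^{\rm in}),\qquad (u_i,\xi_i^{\rm out})=b_i(\eta_i,z_i,\xi_i^{\rm in}), \tag{4}
$$

with $C^1$ maps $a_i,b_i$ and states $\eta_i$ of any finite dimension. The designer may use full knowledge of the plant and the costs.

The controller is *admissible* on an open set $\mathcal W\ni0$ if, for each $w\in\mathcal W$:

- the closed loop has exactly one equilibrium;
- the algebraic equations for $(u,\xi)$ have a nonsingular Jacobian there;
- the equilibrium is locally exponentially stable.

Let $\bar v(w)$ be the equilibrium value of $v$. The *loss* is the least $\rho\in[1,\infty]$ such that $\phi(\bar v(w))\le\rho\,\phi(v^\star(w))$ for all $w\in\mathcal W$. The case $\rho=1$ is exact OSS control in the sense of [1].

**Problem II.1 (Price of Communication).** For given budgets and quadratic costs, determine $\rho^\star=\sup\inf\rho$. The supremum is over plants satisfying Assumption II.1. The infimum is over networks respecting the budgets, sets $\mathcal W$, and admissible controllers.

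## III. Development of Optimality Models

### A. Approximate Models on a Network

Let $\mathcal B=\{(u,Gu):u\in\mathbb R^n\}$, so that the feasible set of (3) is $\mathcal A_w=\mathcal B+(0,G_ww)$. Let $[U\ V]$ be an orthogonal matrix with $\operatorname{range}U=\mathcal B$. For quadratic costs, $v^\star(w)$ is the point of $\mathcal A_w$ at which $U^{\mathsf T}v=0$. This is the feasible subspace model of [1], [2]. In general each entry of $U^{\mathsf T}v$ involves all agents, so we look for cheaper substitutes.

A *model* on a network is an error signal

$$
e=M\xi+Nv \tag{5}
$$

in which agent $i$ owns $1+o_i$ rows. These rows may involve only $u_i$, $z_i$ and the signals on the channels incident to $i$. This is a directed version of a normal realization [15]. The model is *regular* if the square matrix

$$
\Gamma=\begin{bmatrix}M& N\begin{bmatrix}I\\ G\end{bmatrix}\end{bmatrix}
$$

is nonsingular. In that case $M$ has full column rank and $[M\ N]$ has full row rank. Hence

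$$
\mathcal R=\{N^{\mathsf T}\lambda: M^{\mathsf T}\lambda=0\} \tag{6}
$$

has dimension $n$. Its orthogonal complement consists of the $v$ for which $e=0$ can be solved for $\xi$, and it meets $\mathcal B$ only at $0$. There is therefore a unique $n\times n$ *mismatch matrix* $\Theta$ with

$$
\mathcal R=\operatorname{range}(U+V\Theta),\qquad \mathcal R^\perp=\operatorname{range}(V-U\Theta^{\mathsf T}).
$$

Let $Vy$ be the minimum-norm point of $\mathcal A_w$. The unique point of $\mathcal A_w\cap\mathcal R^\perp$ is $\bar v=(V-U\Theta^{\mathsf T})y$, and

$$
\|\bar v\|^2=\|y\|^2+\|\Theta^{\mathsf T}y\|^2. \tag{7}
$$

As $w$ varies, $y$ ranges over $\mathbb R^n$. Enforcing $e=0$ thus gives the loss $1+\|\Theta\|^2$ for quadratic costs.

We will build models as follows. Each channel receives one equation, owned by its sender, which sets its signal equal to a linear combination of the sender's variables and incoming signals. Suppose that these equations determine $\xi$ from $v$. Each agent then forms one further local linear combination. These $n$ quantities make up a vector $Rv$, and we say that the network *computes* $R$. If the rows of $R$ span $\operatorname{range}(U+V\Theta)$, then the channel equations together with $Rv=0$ form a regular model with mismatch $\Theta$.

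### B. A Model with Few Coupled Variables

The next lemma combines greedy deletion [16] with the barrier method for restricted invertibility [17], [18]. Related bounds are known in column subset selection [19]. We give a direct proof of the form that we need.

**Lemma III.1 (Principal Submatrices).** Let $Q\succ0$ be $n\times n$, with $j$th smallest eigenvalue at least $j^2/b^2$ for every $j$. For each integer $1\le k<n/2$, there is a principal submatrix $Q'$ of order $n-2k$ with

$$
\operatorname{tr}Q'^{-1}\le\frac{27b^2}{4k},\qquad \|Q'^{-1}\|\le\frac{27b^2}{2k^2}.
$$

*Proof:* Let $Y$ be the inverse of a positive definite matrix. Deleting row and column $i$ of that matrix lowers the trace of the inverse by $(Y^2)_{ii}/Y_{ii}$. Some deletion therefore lowers it by at least

$$
\operatorname{tr}Y^2/\operatorname{tr}Y. \tag{8}
$$

We make $k$ deletions to reduce the trace, and $k$ more to reduce the norm. In both stages $Q$ denotes the current submatrix.

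In the first stage, let $Y=Q^{-1}$ and $t=\operatorname{tr}Y$. By interlacing, the $j$th largest eigenvalue $y_j$ of $Y$ remains at most $b^2/j^2$. For any $s>0$ we have $y_j(s-y_j)\le s\min(s/4,y_j)$, so

$$
st-\operatorname{tr}Y^2\le s\int_0^\infty\min\Big(\frac s4,\frac{b^2}{r^2}\Big)dr=bs^{3/2}.
$$

Taking $\sqrt s=2t/(3b)$ gives $\operatorname{tr}Y^2\ge4t^3/(27b^2)$. By (8), some deletion produces a trace $t'\le t\,(1-4t/(27b^2))$, and then $1/t'\ge1/t+4/(27b^2)$. After $k$ deletions the trace is at most $t_0:=27b^2/(4k)$.

In the second stage, put $\delta=1/(2t_0)$. Suppose that $Q\succ aI$ and that $Y_0=(Q-aI)^{-1}$ has trace at most $t_0$; initially this holds with $a=0$. Then $Q-aI\succeq2\delta I$, so $Y=(Q-(a+\delta)I)^{-1}$ satisfies $Y_0\preceq Y\preceq2Y_0$. In particular $\operatorname{tr}Y\le1/\delta$, and

$$
\operatorname{tr}Y-\operatorname{tr}Y_0=\delta\operatorname{tr}(YY_0)\le\delta\operatorname{tr}Y^2\le\operatorname{tr}Y^2/\operatorname{tr}Y.
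$$

By (8), applied to $Q-(a+\delta)I$, one deletion restores the hypothesis with $a+\delta$ in place of $a$. After $k$ deletions, $Q'\succ k\delta I$ and $\operatorname{tr}Q'^{-1}\le t_0$. $\square$

**Proposition III.2 (Few Coupled Variables).** For every $G$ and every integer $1\le k<n/2$, there are disjoint sets $S,S'\subset\{1,\dots,2n\}$ of size $n-2k$ and a matrix $\Theta$ with

$$
\|\Theta\|^2\le243\,\frac{n^2}{k^2},\qquad \|\Theta\|_F^2\le122\,\frac{n^2}{k},
$$

such that $\operatorname{range}(U+V\Theta)$ is spanned by the coordinate vectors indexed by $S$ and by $2k$ vectors supported on the $4k$ coordinates outside $S\cup S'$.

In words, the variables in $S$ are held at zero, those in $S'$ are ignored, and only $4k$ variables need to be combined.

*Proof:* Order the coordinates so that the top $n\times n$ block $U_1$ of $U$ has the largest absolute determinant among all choices of $n$ rows. Let $U_2$ and $V_2$ be the bottom blocks of $U$ and $V$, and set $X=U_2U_1^{-1}$.

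Up to sign, each square minor of $X$ is an $n\times n$ minor of $U$ divided by $\det U_1$, so it has modulus at most one. Let $x_1\ge\dots\ge x_n$ be the singular values of $X$. The sum of the squared $j\times j$ minors of $X$ is the $j$th elementary symmetric function of $x_1^2,\dots,x_n^2$. Therefore

$$
x_j^{2j}\le\binom nj^2\le\Big(\frac{\mathrm e\,n}{j}\Big)^{2j},\qquad\text{and so}\qquad 1+x_j^2\le\frac{9n^2}{j^2}.
$$

Since $U_1U_1^{\mathsf T}=(I+X^{\mathsf T}X)^{-1}$ and $V_2V_2^{\mathsf T}=(I+XX^{\mathsf T})^{-1}$, Lemma III.1 applies to both matrices with $b=3n$. It yields a set $S$ of top coordinates and a set $S'$ of bottom coordinates. The corresponding row submatrices $U_S$ and $V_{S'}$ have full row rank. Their pseudoinverses have squared norm at most $243n^2/(2k^2)$ and squared Frobenius norm at most $243n^2/(4k)$.

Let $\Pi=U_S^{\mathsf T}(U_S^{\mathsf T})^\dagger$, an orthogonal projector, and define

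$$
\Theta=V_S^{\mathsf T}(U_S^{\mathsf T})^\dagger-V_{S'}^\dagger U_{S'}(I-\Pi).
$$

The row spaces of the two terms are orthogonal, and $\|V_S\|,\|U_{S'}\|\le1$. This gives the stated norm bounds.

By construction $\Theta U_S^{\mathsf T}=V_S^{\mathsf T}$. Hence the columns of $(U+V\Theta)U_S^{\mathsf T}=UU_S^{\mathsf T}+VV_S^{\mathsf T}$ are the coordinate vectors indexed by $S$. Because $S$ and $S'$ are disjoint, $V_{S'}V_S^{\mathsf T}=-U_{S'}U_S^{\mathsf T}$, and thus

$$
V_{S'}\Theta=-U_{S'}\Pi-U_{S'}(I-\Pi)=-U_{S'}.
$$

The rows of $U+V\Theta$ indexed by $S'$ therefore vanish. Its range has dimension $n$, contains the coordinate vectors in $S$, and is orthogonal to those in $S'$. The claim follows. $\square$

### C. Placing the Model on a Fixed Network

The sets in Proposition III.2 depend on the plant. The wiring need not, because the order in which variables and errors are delivered is irrelevant. This is the idea behind superconcentrators [20].

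**Proposition III.3 (One Network for All Plants).** There are absolute constants $d_0$ and $c'$ with the following property. For any budgets $d_i\ge d_0$, there is a network respecting them which, for every $G$, carries a regular model with

$$
\|\Theta\|^2\le c'n^2/\Delta,\qquad \|\Theta\|_F^2\le c'n^2/\sqrt\Delta.
$$

*Proof:* For every $n$ there is a multigraph on $n$ vertices, with degrees bounded by an absolute constant, in which each vertex set $I$ has at least $\min(|I|,n-|I|)$ boundary edges. One takes an expander [21] and repeats its edges. Replace each edge by two opposite channels, call the resulting network $\mathcal X$, and let $d_{\mathcal X}$ be an absolute bound on its degrees.

Suppose that equally many sources and destinations are placed at the agents, with at most $p$ of each kind per agent. The net supply of a set $I$ is at most $p\min(|I|,n-|I|)$. By the integral max-flow min-cut theorem, $p$ copies of $\mathcal X$ contain channel-disjoint paths joining the sources to the destinations in some order.

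Set $d_0=\max(64,\,6+10d_{\mathcal X})$. Give agent $i$ a square whose side $\ell_i$ is the largest power of two not exceeding $d_i/8$. The total area exceeds $\Delta/256$. Let $K$ be the largest power of two with $K^2\le\Delta/256$, and put $k=K/4$. Then $k$ is a positive integer and $k>\sqrt\Delta/128$.

The squares can cover a $K\times K$ array. To see this, repeatedly merge four equal squares into one of twice the side. If this stopped before a side of at least $K$ appeared, the total area would be at most $3(1+4+\dots+K^2/4)<K^2$.

Let $h=\min(2k,n)$, so that $2h\le K$. Assign each entry of an $h\times2h$ array to an agent whose square covers it. Place $2h$ input ports at the agents, at most two each, and $h$ output ports, at most one each. Then add the following channels.

- For each column, a chain starts at its input port and visits the agents holding entries of that column. It distributes the input.
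- For each row, a chain visits the agents holding entries of that row and ends at its output port. It accumulates a sum.

These chains can multiply the port inputs by any $h\times2h$ matrix. They use at most $4\ell_i+3$ channels at agent $i$. Finally, add five copies of $\mathcal X$. The degree of agent $i$ is at most $d_i/2+3+5d_{\mathcal X}\le d_i$, and the network does not depend on $G$.

Now let $G$ be given. If $k<n/2$, apply Proposition III.2. Otherwise take $\Theta=0$ and $S=S'=\emptyset$. In both cases $\operatorname{range}(U+V\Theta)$ is spanned by $n-h$ coordinate vectors and $h$ vectors supported on $2h$ other coordinates.

Use two copies of $\mathcal X$ to bring those $2h$ variables to the input ports, and let the chains form the $h$ inner products. These products and the $n-h$ variables in $S$ are $n$ signals, at most three per agent. Use the other three copies of $\mathcal X$ to deliver one of them to each agent, and set unused channels to zero. The channel equations have no cyclic dependence, so the network computes a matrix whose rows span $\operatorname{range}(U+V\Theta)$. The bounds follow from $k>\sqrt\Delta/128$. $\square$

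### D. An Exact Model

For exact optimality we want the best constant, and a different wiring is needed. Finite geometries were used to organize parallel matrix computations by Karmarkar [22]. Here each channel both distributes an input and accumulates an output.

**Proposition III.4 (Exact Model).** There are networks with maximum degree $(2+o(1))\sqrt n$ which, for every $G$, carry a regular model with $\Theta=0$.

*Proof:* Let $n\ge6$, and let $q$ be the largest prime with $q^2+q\le n$. By the prime number theorem, $q=(1-o(1))\sqrt n$. Number the agents from $0$. Map agent $sq+r$, where $0\le r<q$, to the point $(r,r^2+s)\in\mathbb F_q^2$.

Each of the $q^2+q$ lines of this plane defines the set $\Lambda$ of agents mapped to it. Any two agents lie in a common set. The first $q^2$ agents contribute $q$ members to each set. Each further group of $q$ consecutive agents lies on a parabola and contributes at most two. Hence

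$$
|\Lambda|\le q+2\lceil(n-q^2)/q\rceil=(1+o(1))\sqrt n.
$$

Assign the sets to distinct agents, called their hosts. For each agent $a$, form a ring of channels which leaves $a$, visits the hosts of the sets containing $a$, and returns to $a$. The maximum degree is at most $2\max|\Lambda|+2$.

Agent $a$ sends $z_a$ into its ring. The host of $\Lambda$ receives a signal $\zeta_b$ on ring $b$ for each $b\in\Lambda$. On ring $a$ it sends out

$$
\zeta_a+\sum_{b\in\Lambda}\alpha^\Lambda_{ab}\zeta_b,
$$

where the $\alpha^\Lambda_{ab}$ are parameters. At $\alpha=0$ these equations have a unique solution, in which all of ring $b$ carries $z_b$. They remain uniquely solvable for small $\alpha$. The signals returning to the agents then form a vector $W(\alpha)z$, with $W$ smooth and $W(0)=I$.

The derivative of $W$ at $0$ with respect to $\alpha^\Lambda_{ab}$ is the matrix unit in position $(a,b)$. Every position occurs, so the derivative is onto and the image of $W$ contains a neighborhood of $I$. Choose $\varepsilon>0$ and $\alpha$ with $W(\alpha)=I+\varepsilon G^{\mathsf T}$. Agent $a$ can now form

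$$
u_a+\big((Wz)_a-z_a\big)/\varepsilon=(u+G^{\mathsf T}z)_a.
$$

The network thus computes $[I\ \ G^{\mathsf T}]$, whose rows span $\mathcal B$. $\square$

## IV. Low-Gain Stabilizers

We next show that a regular model can be stabilized without additional channels. The first part below is the classical decentralized servomechanism argument [23], [24]. The second adds a slow outer loop, following the two-loop idea of [1].

**Lemma IV.1 (Stabilizers).** Let Assumption II.1 hold, and let a network carry a regular model with mismatch $\Theta$.

(i) There is an LTI controller on the network with loss at most $\kappa(1+\|\Theta\|^2)$.

(ii) If $\Theta=0$, there is a controller on the network with loss $1$.

In both cases the closed loop has a globally exponentially stable equilibrium for every $w$.

*Proof:* (i) Let $q_i=(u_i,\xi_i^{\rm out})$. It has the same dimension as the block $e_i$ of (5) owned by agent $i$. Order the rows and columns of $\Gamma$ by agent, and consider the system $\dot q_i=\nu_i$, $e=\Gamma q$.

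By the theorem of Wang and Davison [23], an LTI system can be stabilized by local dynamic LTI feedback if its fixed modes lie in the open left half-plane. Here the fixed modes are the eigenvalues shared by all matrices $K\Gamma$ with $K$ block diagonal. The choices $K=0$ and $K=I$ show that there are none.

Combining the local feedbacks with the integrators gives block diagonal matrices $F,E,J$ such that $F+E\Gamma J$ is Hurwitz. Use the controller

$$
\tau_2\dot\eta=F\eta+Ee,\qquad q=J\eta. \tag{9}
$$

With the plant in steady state, $e=\Gamma q+\text{const}$. The constant can be absorbed by shifting the integrator states, so there is an equilibrium with $e=0$. Since $A$ and $F+E\Gamma J$ are Hurwitz, the linear closed loop (2), (9) is exponentially stable for all large $\tau_2$ [25, Ch. 11].

The point $v^\star(w)$ lies in $\mathcal A_w$, so its norm is at least $\|y\|$ in (7). Hence

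$$
\phi(\bar v)\le\tfrac L2(1+\|\Theta\|^2)\|v^\star\|^2\le\kappa(1+\|\Theta\|^2)\,\phi(v^\star).
$$

(ii) In (9), replace $e$ by $M\xi+N(v-p)$, and add the local updates

$$
\tau_1\dot p=-p+\Phi(v),\qquad \Phi(v):=v-\nabla\phi(v)/L.
$$

For frozen $p$, the inner loop settles at the point $v\in\mathcal A_w$ with $v-p\in\mathcal B^\perp$. This is the orthogonal projection $\pi(p)$ of $p$ onto $\mathcal A_w$. The map $\Phi$ has Lipschitz constant $1-1/\kappa$, so $\Phi\circ\pi$ has a unique fixed point $\bar p$. At $\bar v=\pi(\bar p)$ we have $\nabla\phi(\bar v)\in\mathcal B^\perp$, and so $\bar v=v^\star(w)$.

Let $\tilde p=p-\bar p$, and let $\chi$ be the deviation of $(x,\eta)$ from its equilibrium for frozen $p$. Then $\dot\chi=A_1\chi+B_1\dot p$ and $v=\pi(p)+C_1\chi$ for constant matrices, with $A_1$ Hurwitz. Let $A_1^{\mathsf T}Y+YA_1=-I$. For a constant $\gamma$ independent of $\tau_1$,

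$$
\frac d{dt}\big(\|\tilde p\|^2+\chi^{\mathsf T}Y\chi\big)\le-\frac{2}{\kappa\tau_1}\|\tilde p\|^2-\|\chi\|^2+\frac{\gamma}{\tau_1}\big(\|\tilde p\|\|\chi\|+\|\chi\|^2\big).
$$

The right side is negative definite for all large $\tau_1$. $\square$

Combining this lemma with Propositions III.3 and III.4 proves the following.

**Theorem IV.2 (Achievable Loss).**

(i) For any budgets $d_i\ge d_0$, there is a network respecting them on which every problem satisfying Assumption II.1 admits an LTI controller with loss at most $\kappa(1+c'n^2/\Delta)$.

(ii) There are networks with maximum degree $(2+o(1))\sqrt n$ on which every such problem admits a controller with loss $1$.

In both cases the equilibrium is globally exponentially stable for every $w$.

As in [1], only the DC gain $G$ enters the controller matrices. The plant dynamics affect only how large the time constants must be.

## V. Lower Bounds

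Throughout this section the costs are quadratic and Assumption II.1 holds.

### A. From Controllers to Sparse Equations

**Lemma V.1 (Linearization).** If an admissible controller has finite loss $\rho$, then its network carries a regular model with $1+\|\Theta\|^2\le\rho$.

*Proof:* Since $v^\star(0)=0$, we have $\bar v(0)=0$. Linearize the equilibrium equations at $w=0$ in the unknowns $(x,\eta,\xi,u)$. Their algebraic part is nonsingular. Its Schur complement is the closed-loop Jacobian, which is Hurwitz by exponential stability [25, Ch. 4]. The whole linearized system is therefore nonsingular.

Eliminating $x$ gives $z=Gu+G_ww$. Agent $i$ contributes $\dim\eta_i+1+o_i$ equations, and $\eta_i$ appears in no others. Its coefficient block must then have full column rank. Multiplying by a basis of the left null space of that block leaves $1+o_i$ local equations in $(v,\xi)$. Every solution of the reduced equations lifts to a solution of the full ones, so the reduced equations form a regular model.

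By the implicit function theorem, $\bar v$ is differentiable at $0$, and $D\bar v(0)w$ is the point in (7). Apply the definition of loss to $\varepsilon w$ and let $\varepsilon\to0$. This gives $\|y\|^2+\|\Theta^{\mathsf T}y\|^2\le\rho\|y\|^2$ for every $y$. $\square$

We record two facts about a regular model. For $r=(U+V\Theta)a$, we have $U^{\mathsf T}r=a$ and $\|r\|^2=\|a\|^2+\|\Theta a\|^2$. The min-max principle then gives the first fact.

**(F1)** If $\|U^{\mathsf T}r\|\le t\|r\|$ on a $p$-dimensional subspace of $\mathcal R$, then at least $p$ singular values $s$ of $\Theta$ satisfy $1+s^2\ge t^{-2}$.

For a set $I$ of agents, let $\mathcal R_I\subseteq\mathcal R$ be defined by (6) using only the rows owned by $I$. Let $\iota(I)$ be the number of channels entering $I$ from outside. There are $|I|+\sum_{i\in I}o_i$ such rows, they are independent, and they involve at most $\sum_{i\in I}o_i+\iota(I)$ channels. This gives the second fact.

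**(F2)** $\dim\mathcal R_I\ge|I|-\iota(I)$, and $\mathcal R_I$ is supported on the variables of the agents in $I$.

The coefficients of a model may be arbitrarily large or small, so a grid on the coefficients does not give a net of subspaces. We count sign patterns instead, which is a standard device in complexity theory. The *gap* between two subspaces is the norm of the difference of their orthogonal projectors.

**Lemma V.2 (Covering).** Let $n\le P\le n^2$. Consider all subspaces of $\mathbb R^{2n}$ of the form (6) for which $[M\ N]$ has full row rank and at most $P$ nonzero entries. There is a subfamily with at most $n^{c_0P}$ members such that each of these subspaces is within gap $1/n$ of a member. The constant $c_0$ is absolute.

*Proof:* Deleting dependent columns of $M$ does not change (6), so assume that $M$ has full column rank. It then has at most $P$ rows and $P$ columns. The number of possible sizes and sparsity patterns of $[M\ N]$ is at most $(P+1)^2(3P^2+1)^P$. Fix one of them.

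The projector onto $\mathcal R^\perp$ is the leading $2n\times2n$ block of the inverse of

$$
\begin{bmatrix}I&0&N^{\mathsf T}\\0&0&M^{\mathsf T}\\N&M&0\end{bmatrix}.
$$

This matrix has order at most $4P$, and it is nonsingular by the two rank conditions. The entries of the projector are thus ratios $p_{ab}/p_0$ of polynomials of degree at most $4P$ in $P$ real variables.

Consider $p_0$ and the polynomials $p_{ab}-sp_0/(2n^2)$ for integers $|s|\le2n^2$. There are $m=4n^2(4n^2+1)+1$ of them. Their signs locate every entry of the projector in an interval of length $1/(2n^2)$. Two subspaces with the same signs therefore have gap at most $1/n$.

By Warren's theorem [26], in the form given in [27], a family of $m\ge P$ polynomials of degree at most $\delta$ in $P$ real variables takes at most $(8\mathrm e\,\delta m/P)^P$ sign vectors in $\{-,0,+\}^m$. Here this is $(32\mathrm e\,m)^P$. Keep one subspace for each size, sparsity pattern and sign vector that occurs. $\square$

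### B. The Loss for a Random Plant

We use two published estimates for matrices with independent standard Gaussian entries.

- **(G1)** [28] There are absolute $c_1,c_2,c_3>0$ such that, for $1\le j\le n/2$, the $j$th smallest singular value of an $n\times n$ matrix exceeds $c_1j/\sqrt n$ with probability at most $c_2\exp(-c_3j^2)$.
- **(G2)** [29] The smallest singular value of a $2n\times n$ matrix is less than $\sqrt{2n}-\sqrt n-t$ with probability at most $\exp(-t^2/2)$.

Let $Z=\begin{bmatrix}Z_1\\Z_2\end{bmatrix}$ be such a $2n\times n$ matrix, and set $G=Z_2Z_1^{-1}$. Then $\mathcal B=\operatorname{range}Z$ is uniformly distributed among the $n$-dimensional subspaces of $\mathbb R^{2n}$. For a set $H$ of agents, thought of as coordinators, define

$$
\Delta_H=\Big(\sum_{i\in H}d_i\Big)^2+\log n\sum_{i\notin H}d_i^2.
$$

**Theorem V.3 (Unavoidable Loss).** There is an absolute $c>0$ with the following property. Fix budgets $d_i\ge1$ and a set $H$, and draw $G$ as above. With probability at least $1-2\exp(-n/80)$, for every plant with DC gain $G$ and every network respecting the budgets, every admissible controller has loss at least $cn^2/\Delta_H$ for quadratic costs. Moreover, $\rho^\star\ge cn^2/\Delta_H$ for all $n\ge2$.

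Taking $H=\emptyset$ gives the lower bound in (1).

*Proof:* Let $j=\lceil\beta\sqrt{\Delta_H}\rceil$, where the absolute constant $\beta\ge4$ is chosen below. If $j>n/2$, then $n^2/\Delta_H\le16\beta^2$, and the claim follows from $\rho\ge1$ for small $c$. So assume $j\le n/2$, and put

$$
h=2\sum_{i\in H}d_i\le j/2,\qquad P=6\sum_{i\notin H}d_i^2.
$$

Then $|H|\le n/8$, which gives $P\ge n$. We also have $P\log n\le6\Delta_H$. It follows that $P\le n^2$ and $\Delta_H\ge n/9$.

*Step 1: a family independent of the plant.* Take any regular model on a network respecting the budgets, and let $I$ be the complement of $H$. By (F2),

$$
n-h\le\dim\mathcal R_I\le n.
$$

The rows owned by $I$ have at most $\sum_{i\in I}(1+d_i)(2+d_i)\le P$ nonzero entries. Hence $\mathcal R_I$ is within gap $1/n$ of a member $\mathcal R'$ of the family in Lemma V.2, and the two subspaces have the same dimension. That family does not depend on $G$ or on the network.

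*Step 2: a union bound.* For each member $\mathcal R'$ with dimension between $n-h$ and $n$, fix an $n$-dimensional subspace containing it, with orthonormal basis $Y$. The matrix $Z^{\mathsf T}Y$ is standard Gaussian. By (G1), except with probability $c_2\exp(-c_3j^2)$, there is a $j$-dimensional subspace of $\operatorname{range}Y$ on which

$$
\|Z^{\mathsf T}r\|\le c_1j\|r\|/\sqrt n. \tag{10}
$$

Its intersection with $\mathcal R'$ has dimension at least $j-h\ge j/2$. The probability that this fails for some member is at most

$$
c_2\exp\big((6c_0-c_3\beta^2)\Delta_H\big),
$$

which is at most $\exp(-n)$ for a large absolute $\beta$.

By (G2), the smallest singular value of $Z$ is at least $\sqrt n/4$, except with probability $\exp(-n/80)$. On that event,

$$
\|U^{\mathsf T}r\|=\|(Z^{\mathsf T}Z)^{-1/2}Z^{\mathsf T}r\|\le4\|Z^{\mathsf T}r\|/\sqrt n\qquad\text{for all } r. \tag{11}
$$

*Step 3: conclusion.* Assume that both events hold. By (10) and (11), the member $\mathcal R'$ from Step 1 contains a subspace of dimension at least $j/2$ on which $\|U^{\mathsf T}r\|\le4c_1j\|r\|/n$.

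Project this subspace orthogonally onto $\mathcal R_I$. Each vector $r$ moves by at most $\|r\|/n\le\|r\|/2$, so the projection is injective. On its image, $\|U^{\mathsf T}r\|\le c_4j\|r\|/n$ with $c_4=8c_1+2$. By (F1), the mismatch matrix of every regular model has

$$
\text{at least } j/2 \text{ singular values } s \text{ with }\ 1+s^2\ge\Big(\frac{n}{c_4j}\Big)^2. \tag{12}
$$

Since $j\le2\beta\sqrt{\Delta_H}$, Lemma V.1 gives the first claim.

Every $G$ is the DC gain of a plant satisfying Assumption II.1, for example $\dot x=-x+Gu+w$, $z=x$. This gives the bound on $\rho^\star$ when $n\ge56$, where the stated probability is positive. For smaller $n$ it follows from $\rho^\star\ge1$ after decreasing $c$. $\square$

### C. The Threshold for Exact Optimality

**Theorem V.4 (Exact OSS Control).** Suppose that $\sum_i(1+d_i/2)^2<n^2$. Then, for almost every $G$, no admissible controller on a network respecting the budgets has loss $1$ for quadratic costs. Consequently, the least common budget that permits loss $1$ for every plant is at least $2\sqrt n-2$, and equals $(2+o(1))\sqrt n$.

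*Proof:* By Lemma V.1, loss $1$ requires a regular model with $\mathcal R=\mathcal B$. Fix one of the finitely many networks that respect the budgets.

The subspace $\mathcal R$ depends only on the row space of each agent's block. For agent $i$, this is a subspace of dimension $1+o_i$ in a space of dimension at most $2+o_i+\iota_i$. It is thus a point of a Grassmannian of dimension at most

$$
(1+o_i)(1+\iota_i)\le(1+d_i/2)^2.
$$

On the open set where $M$ has full column rank and $[M\ N]$ has full row rank, $\mathcal R$ is a smooth function of these points. The domain of this function has dimension less than $n^2$. Its image therefore has measure zero in the $n^2$-dimensional Grassmannian of $n$-planes in $\mathbb R^{2n}$, on which $G\mapsto\mathcal B$ is a chart.

For equal budgets the hypothesis reads $d<2\sqrt n-2$. The matching upper bound is Theorem IV.2(ii). $\square$

## VI. Examples

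### A. Peers or a Coordinator

**Corollary VI.1 (Two Architectures).** Let the costs be quadratic.

(i) If all budgets equal $d\ge d_0$, then
$$
\frac{c\,n}{d^2\log n}\le\rho^\star\le1+\frac{c'n}{d^2}.
$$

(ii) If $d_1=k$ with $\max(d_0,\sqrt{n\log n})\le k\le n$, and all other budgets equal $d_0$, then $\rho^\star$ lies between two absolute positive multiples of $n^2/k^2$.

*Proof:* Apply Theorem IV.2(i) and Theorem V.3, with $H=\emptyset$ in (i) and $H=\{1\}$ in (ii). In (ii) we have $\Delta\ge k^2$ and $\Delta_H\le(1+d_0^2)k^2$. $\square$

In this range, and up to a logarithmic factor in the loss, a coordinator with $k$ channels is worth the same as $n$ peers with $k/\sqrt n$ channels each. Removing the coordinator lowers the largest load by a factor of $\sqrt n$. It raises the total number of channels, beyond a bounded number per agent, by the same factor.

### B. Average Loss

The preceding bounds are not an effect of one bad disturbance direction. Take quadratic costs and an LTI controller, and let $v^\star$ be uniformly distributed on the unit sphere of $\mathcal B^\perp$. By (7), the mean cost ratio is $1+\|\Theta\|_F^2/n$.

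By Proposition III.3, the controller of Theorem IV.2(i) makes this at most $1+c'n/\sqrt\Delta$ for every plant. For the plants of Theorem V.3, (12) with $H=\emptyset$ shows that it is always at least a constant multiple of $n/\sqrt{\Delta\log n}$. With equal budgets, the average loss is therefore $\sqrt n/d$, up to constants and a factor $\sqrt{\log n}$, for $d_0\le d\le\sqrt n$.

### C. Networks with a Bottleneck

The expander in Proposition III.3 cannot be dispensed with. Suppose that a fixed network has a set $I$ with $|I|\le n/2$ and $\iota(I)<|I|$, as large paths and grids of bounded degree do.

Choose an injection $\sigma$ from $I$ into its complement. Set $G_{\sigma(i),i}=\gamma$ for $i\in I$, and let all other entries of $G$ vanish. By (F2), every regular model has a nonzero $r\in\mathcal R$ supported on the variables of $I$. For this plant, $\|U^{\mathsf T}r\|^2\le\|r\|^2/(1+\gamma^2)$. By (F1) and Lemma V.1, the loss for quadratic costs is at least $1+\gamma^2$. Since $\gamma$ is arbitrary, such a network has no finite guarantee over all plants.

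## VII. Conclusions

For stable plants with scalar agents, quadratic costs and no engineering constraints, we have determined within a logarithmic factor how the loss of smooth time-invariant OSS control depends on the communication budgets. The bounds match in order for a single large coordinator. The threshold for exact optimality with equal budgets is determined with its leading constant.

We have not closed the factor $\log n$ for equal budgets. The lower bounds describe plants without special structure, and particular plants, such as the power system in [1], need far less communication. The constants in the upper bound are large, and we make no claim about convergence speed or sensitivity to channel noise. Extensions to engineering constraints and to time-varying communication remain open.
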